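\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\En}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lower Bounds for Effective Resistances without Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The effective resistance $R_G(s,t)$ is the least energy of a unit flow from $s$ to $t$ in a graph $G$. Cai, Chen and Peng proved that, in the adjacency list model, a $1.01$-approximation of $R_G(s,t)$ for an \emph{adjacent} pair takes $\Omega(n)$ queries, even if all vertices other than $s$ and $t$ have degree at most $3$. Their proof combines cubic Ramanujan graphs with an eigenvalue perturbation bound.

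We give a short proof that uses neither expanders nor eigenvalues. For adjacent pairs in connected graphs of $n\ge 28$ vertices, and success probability $0.6$, it shows the following.
\begin{enumerate}
\item A $1.05$-approximation takes at least $n/130$ queries, even if every vertex, including $s$ and $t$, has degree at most $3$.
\item For $3\le d\le n$ and $\ell\ge1$, a $(1+\min\{d,\ell\}/1200)$-approximation on graphs of degree at most $d$ takes $\Omega(nd/\ell)$ queries. This recovers the trade-off of the same authors.
\end{enumerate}
We hide a single edge in an explicit graph where a flow can split in half at every stage, so that its energy is bounded by a geometric series. The only outside result we use is Thomson's principle.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regard each edge of a connected graph $G$ as a unit resistor. The effective resistance $R_G(s,t)$ is the voltage needed to drive one unit of current from $s$ to $t$. On expanders, a \emph{local} algorithm can estimate it after reading a small part of the graph \cite{AKP,PLYG}. On general graphs this is impossible for distant pairs, since on a path the effective resistance is the distance \cite{PLYG}.

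Cai, Chen and Peng \cite{CCP} showed that it remains impossible when $s$ and $t$ are adjacent. As in their paper, a \emph{$C$-approximation} of $b$ is a number in $[b/C,b]$. Their main theorem \cite[Theorem~1.1]{CCP} states that, for infinitely many $n$, computing a $1.01$-approximation of $R_G(s,t)$ with probability $0.6$ takes $\Omega(n)$ queries on $n$-vertex graphs in which all vertices other than the adjacent pair have degree at most $3$. In this paper we give an elementary proof.

\vspace{.1in}
\noindent\textbf{Lower bounds.} The wording above leaves the degrees of $s$ and $t$ free, and with that freedom two stars already suffice (Remark~\ref{rem:star}). However, $s$ and $t$ have degree $4$ in the hard instances of \cite{CCP}, and we regard bounded degree as part of their result. We therefore prove a version with no exceptional vertices.

\begin{theorem}\label{thm:main}
Let $n\ge28$. Suppose that a local algorithm, given any connected $n$-vertex graph $G$ of degree at most $3$ and an edge $(s,t)$, returns a $1.05$-approximation of $R_G(s,t)$ with probability at least $0.6$. Then it makes at least $n/130$ queries on some such input.
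\end{theorem}

A $1.01$-approximation is also a $1.05$-approximation, so this contains \cite[Theorem~1.1]{CCP}. Blowing up the same construction gives the trade-off of \cite[Theorem~1.2]{CCP}.

\begin{theorem}\label{thm:tradeoff}
Let $n\ge28$, $3\le d\le n$ and $\ell\ge1$. Suppose that a local algorithm, given any connected $n$-vertex graph $G$ of degree at most $d$ and an edge $(s,t)$, returns a $(1+\min\{d,\ell\}/1200)$-approximation of $R_G(s,t)$ with probability at least $0.6$. Then it makes $\Omega(nd/\ell)$ queries on some such input, with an absolute implied constant.
\end{theorem}

\noindent\textbf{Small resistance without expansion.} We keep the outline of \cite{CCP}: join two copies of a graph $H$ by the bridge $(s,t)$, and hide a second connection between them. The work lies in showing that this connection carries a constant share of the current. Cai, Chen and Peng take $H$ to be a cubic Ramanujan graph \cite{Mor} and make the connection by rewiring one edge in each copy. They count the edges of resistance at most $3/4$, prove a perturbation lemma showing that a spectral gap survives the deletion of such an edge, and turn that gap into a resistance bound.

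Two changes remove all of these steps. First, if many vertices have degree at most $2$, we can add an edge without deleting any. Second, $H$ need not expand. It is enough that many of these vertices have bounded resistance to one root.

\begin{lemma}\label{lem:ports}
For every real $N\ge14$ there is a connected graph $H$ with at most $N$ vertices and degree at most $3$, a vertex $r$ of degree $1$ (the \emph{root}), and a set $P$ of at least $N/13$ other vertices (the \emph{ports}), such that every port $u$ has degree at most $2$, is not adjacent to $r$, and satisfies $R_H(u,r)\le8$.
\end{lemma}

We prove the lemma by writing down the graph and the flow.

\subsection{Related Work}

Besides the outline above, we take from \cite{CCP} the idea of rewiring spare edges, which we use for Theorem~\ref{thm:tradeoff}. That paper also treats total effective resistance and gives an algorithm for degree $2$. We do not revisit those results.

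Several lower bounds have appeared since. Yang, Li, Liao and Wang \cite{YLLW} proved that relative error $\epsilon$ takes $\Omega(1/\epsilon)$ queries on expanders. Yang et al.\ \cite{YLLLW} obtained a bound in terms of the condition number by building on the Ramanujan construction of \cite{CCP}. Cui, Wei and Yang \cite[Theorem~1.4]{CWY} determined the query complexity for sufficiently small additive error, up to logarithmic factors, in terms of the error, the number of edges, the spectral gap and the degrees of $s$ and $t$. That statement does not restrict the instances to adjacent pairs or to degree $3$. We know of no earlier proof of the degree-$3$ bound that avoids expanders.

Our tools are classical. The graph $H$ is an unrolled and subdivided form of the cube-connected cycles of Preparata and Vuillemin \cite{PV}. Routing through a random intermediate address, one bit at a time, is due to Valiant \cite{Val}. Averaging random paths to get a flow of small energy is a standard method \cite[Chapter~2]{LP}, and our geometric series is the one that bounds the resistance of the infinite binary tree \cite{DS}. Lemma~\ref{lem:hide} is Nisan's block sensitivity argument \cite{Nis}. Our contribution is to see that these tools can replace the spectral argument of \cite{CCP}.

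\vspace{.1in}
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the model and records two standard lemmas. We prove Lemma~\ref{lem:ports} in Section~\ref{sec:ports} and Theorem~\ref{thm:main} in Section~\ref{sec:deg3}. Appendix~\ref{sec:large} proves Theorem~\ref{thm:tradeoff}.

\section{Preliminaries}\label{sec:prelim}

All graphs are simple, undirected and unweighted.

\vspace{.1in}
\noindent\textbf{Basic facts about flows.} A \emph{flow} is a function with $f(v,w)=-f(w,v)$ that vanishes unless $(v,w)$ is an edge. Its \emph{energy} is $\En(f)=\sum_{(v,w)\in E}f(v,w)^2$, each edge counted once. It is a \emph{unit flow from $s$ to $t$} if the net outflow $\sum_w f(v,w)$ is $1$ at $v=s$, is $-1$ at $v=t$, and is $0$ elsewhere. Thomson's principle \cite{DS,LP} states that, in a connected graph,
\[
R_G(s,t)=\min\{\En(f): f\text{ is a unit flow from $s$ to $t$}\}.
\]

\begin{lemma}\label{lem:parallel}
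Let $(s,t)$ be an edge of a connected graph $G$. If it is a bridge, then $R_G(s,t)=1$. If some unit flow $f$ from $s$ to $t$ avoids it and has $\En(f)\le\rho$, then $R_G(s,t)\le\rho/(1+\rho)$.
\end{lemma}

\begin{proof}
A bridge must carry the whole unit, and no other edge is needed. In the second case, send $\rho/(1+\rho)$ along $(s,t)$ and add $f/(1+\rho)$. The energy is at most $(\rho^2+\rho)/(1+\rho)^2=\rho/(1+\rho)$.
\end{proof}

\noindent\textbf{Basic facts about local algorithms.} In the adjacency list model, a randomized algorithm is given the vertex set and the pair $s,t$. It may ask for the degree of a vertex, for the $i$-th neighbor of a vertex (the answer is $\bot$ if there is none), or for a uniformly random vertex.

\begin{lemma}\label{lem:hide}
Let $G,G_1,\dots,G_M$ be graphs on the same vertex set, with $R_G(s,t)=1$ and $R_{G_i}(s,t)<1/C$ for all $i$. Suppose that, for each degree or neighbor query, at most one $G_i$ answers differently from $G$. If an algorithm returns a $C$-approximation with probability at least $0.6$ on each of these graphs, then it makes at least $M/5$ queries in expectation on $G$.
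\end{lemma}

\begin{proof}
Run the algorithm on all the graphs with the same coins and the same vertex samples. Let $D_i$ be the event that the run on $G$ asks a query that $G_i$ answers differently. Outside $D_i$, the runs on $G$ and $G_i$ coincide. The output is at least $1/C$ with probability at least $0.6$ on $G$ and at most $0.4$ on $G_i$, so $\Pr[D_i]\ge1/5$. Each query triggers at most one $D_i$. Hence the expected number of queries on $G$ is at least $\sum_i\Pr[D_i]\ge M/5$.
\end{proof}

\section{Small Resistances in a Graph of Degree 3}\label{sec:ports}

In this section we construct $H$ (see Figure~\ref{fig:H}) and bound the resistance from each port to the root.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.9,yscale=0.6]
\foreach \y in {0,...,3} {\draw (0,\y)--(12,\y);}
\foreach \c in {1,5,9} {\draw (\c,0)--(\c,1); \draw (\c,2)--(\c,3);}
\foreach \c in {3,7,11} {\draw (\c,0) to[bend left=25] (\c,2); \draw (\c,1) to[bend right=25] (\c,3);}
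\draw[blue,line width=1.6pt] (2,2)--(3,2) to[bend right=25] (3,0)--(5,0)--(5,1)--(9,1)--(9,0)--(12,0);
\foreach \y in {0,...,3} {
  \foreach \c in {0,...,12} {\node[circle,fill,inner sep=1.2pt] at (\c,\y) {};}
  \foreach \c in {0,2,4} {\node[circle,draw,fill=white,inner sep=2pt] at (\c,\y) {};}
}
\foreach \y/\lab in {0/00,1/01,2/10,3/11} {\node at (-0.7,\y) {$\lab$};}
\node at (2,2.5) {$u$};
\node at (12.4,0) {$r$};
\end{tikzpicture}
\caption{The graph $H$ for $k=2$, with ports in white and the path $\gamma_z$ for $z=01$ in blue.}\label{fig:H}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:ports}]
Let $k\ge1$ be the largest integer with $(6k+1)2^k\le N$. Number the coordinates of $\{0,1\}^k$ modulo $k$, and build $H$ as follows.
\begin{enumerate}
\item For each $x\in\{0,1\}^k$, take a path $(x,0),(x,1),\dots,(x,6k)$, called \emph{rail $x$}.
\item For $1\le i\le3k$, join $(x,2i-1)$ to $(y,2i-1)$ by a \emph{rung} whenever $x$ and $y$ differ exactly in coordinate $i$.
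\end{enumerate}
The root is $r=(0^k,6k)$, and the ports are the vertices $(x,2p)$ with $0\le p\le k$. The graph is connected, the degrees are as required, and no port is equal or adjacent to $r$. By the choice of $k$,
\[
N<(6k+7)2^{k+1}\le13(k+1)2^k=13|P|.
\]

Let \emph{block $i$} consist of the rail edges and rungs between positions $2i-2$ and $2i$. A path crossing this block may stay on its rail, or take one rung and flip coordinate $i$. Any $k$ consecutive blocks offer each coordinate once. So they lead from any rail $x$ to any rail $y$: take the rungs for the coordinates in which $x$ and $y$ differ.

Fix a port $u=(x,2p)$. For $z\in\{0,1\}^k$, let $\gamma_z$ be the path from $u$ to $r$ that
\begin{enumerate}
\item[(a)] goes from rail $x$ to rail $z$ in blocks $p+1,\dots,p+k$;
\item[(b)] stays on rail $z$ for the next $k-p$ blocks;
\item[(c)] goes from rail $z$ to rail $0^k$ in blocks $2k+1,\dots,3k$.
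\end{enumerate}
Sending $2^{-k}$ along each $\gamma_z$ gives a unit flow $f$ from $u$ to $r$. The three parts use disjoint blocks, so their energies add.

In part (a) the flow splits in half at every block. After $j$ blocks, where $0\le j<k$, it is spread evenly over $2^j$ rails, all of which agree in the next coordinate. In the next block, therefore, $2^j$ entering rail edges carry $2^{-j}$ each, while $2^j$ rungs and $2^{j+1}$ leaving rail edges carry $2^{-j-1}$ each. The energy of part (a) is
\[
\sum_{j=0}^{k-1}\big(2^j\cdot4^{-j}+3\cdot2^j\cdot4^{-j-1}\big)=\frac74\sum_{j=0}^{k-1}2^{-j}<\frac72.
\]
Part (c), read backwards from $r$, splits in the same way and has the same energy. In part (b), at most $2k\cdot2^k$ edges carry $2^{-k}$ each, for an energy of at most $2k/2^k\le1$. Hence $R_H(u,r)\le\En(f)\le\frac72+1+\frac72=8$.
\end{proof}

\section{Lower Bound for Degree 3}\label{sec:deg3}

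We now join two copies of $H$ at their roots and hide one more edge at a port.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $H$, $r$ and $P$ from Lemma~\ref{lem:ports} with $N=n/2$, so that $|P|\ge n/26$. Let $H'$ be a second copy of $H$, and write $v'$ for the copy of $v$.
\begin{enumerate}
\item The graph $G$ consists of $H$, $H'$ and an edge between $s=r$ and $t=r'$. If it has fewer than $n$ vertices, attach the missing ones as a path hanging from $s$.
\item For each port $u$, the graph $G_u$ is $G$ plus the edge $(u,u')$, placed last in the adjacency lists of $u$ and $u'$.
\end{enumerate}
All these graphs are connected and have degree at most $3$.

In $G$ the edge $(s,t)$ is a bridge, so $R_G(s,t)=1$. In $G_u$, send a unit flow from $s$ to $u$ inside $H$, across $(u,u')$, and from $u'$ to $t$ inside $H'$. By Lemma~\ref{lem:ports}, this can be done with energy at most $8+1+8=17$. Lemma~\ref{lem:parallel} gives
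\[
R_{G_u}(s,t)\le\frac{17}{18}<\frac1{1.05}.
\]
Only a query at $u$ or $u'$ can distinguish $G_u$ from $G$. So Lemma~\ref{lem:hide} applies and gives at least $|P|/5\ge n/130$ queries.
\end{proof}

\begin{remark}\label{rem:star}
If $s$ and $t$ may have large degree, as the statement of \cite[Theorem~1.1]{CCP} permits, then Section~\ref{sec:ports} can be skipped. For even $n\ge4$, let $H$ be a star with center $r$ whose $n/2-1$ leaves are the ports. The only cycle of $G_u$ is $s,u,u',t$, so $R_{G_u}(s,t)=3/4$. By Lemma~\ref{lem:hide}, every ratio below $4/3$ takes at least $(n-2)/10$ queries, and all vertices other than $s$ and $t$ have degree at most $2$. This is consistent with the degree-$2$ algorithm of \cite{CCP}, whose running time grows with the smaller of the degrees of $s$ and $t$.
\end{remark}

\appendix

\section{Lower Bounds for Large Approximation Ratio}\label{sec:large}

To go beyond $n$ queries, the hidden change must preserve degrees. We replace each vertex of $H$ by a cloud and, following \cite{CCP}, rewire spare edges that the flow does not need. Here $d$ is an upper bound on the degrees, as in the statement of \cite[Theorem~1.2]{CCP}. Our instances are not regular.

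\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
The case $\ell=d$ implies every case $\ell>d$, so assume $\ell\le d$. If $d<56$, the ratio is below $1.05$ and Theorem~\ref{thm:main} gives the bound. Otherwise put
\[
h=\lfloor d/56\rfloor\ge d/112,\qquad \lambda=\lceil\ell/112\rceil\le\min\{h,\ell\},
\]
and take $H$, $r$ and $P$ from Lemma~\ref{lem:ports} with $N=n/(4h)\ge14$.
\begin{enumerate}
\item Replace each vertex $v$ of $H$ by a cloud $C_v$ of $2h$ vertices, and each edge by a complete bipartite graph between the two clouds. Inside the cloud of each port, add a copy of $K_{h,h}$, whose edges we call \emph{spare}. The resulting graph $B$ has at most $n/2$ vertices.
\item Fix $s\in C_r$. The graph $G$ consists of $B$, a second copy $B'$, and an edge between $s$ and $t=s'$. Pad it to $n$ vertices by a path hanging from $s$.
\end{enumerate}
The graph $G$ is connected even without its spare edges. Its degree is at most $6h\le d$, and $R_G(s,t)=1$.

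Each $K_{h,h}$ splits into $h$ perfect matchings, and each of these contains $\lfloor h/\lambda\rfloor\ge h/(2\lambda)$ disjoint sets of $\lambda$ edges. This gives a family of
\[
M\ge\frac N{13}\cdot\frac{h^2}{2\lambda}=\frac{nh}{104\lambda}=\Omega(nd/\ell)
\]
edge-disjoint matchings of size $\lambda$ in $B$, each inside the cloud of one port. For a matching $F$ in this family, obtain $G_F$ from $G$ as follows: for every $(a,b)\in F$, replace $(a,b)$ and $(a',b')$ by $(a,a')$ and $(b,b')$, in the same positions of the adjacency lists.

\begin{claim}\label{clm:blowup}
We have $1/R_{G_F}(s,t)\ge1+2\lambda/17$.
\end{claim}

No degree changes, and each list entry is changed by at most one $F$. Since $2\lambda/17\ge\ell/952>\ell/1200$, Claim~\ref{clm:blowup} and Lemma~\ref{lem:hide} give at least $M/5=\Omega(nd/\ell)$ queries.
\end{proof}

\subsection{Proof of Claim~\ref{clm:blowup}}

\begin{proof}
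Let $X\subseteq C_u$ be the set of the $2\lambda$ endpoints of $F$, and let $f$ be a unit flow from $r$ to $u$ in $H$ with $\En(f)\le8$. Choose a probability vector $\mu_v$ on each cloud: $\mu_r$ is concentrated on $s$, $\mu_u$ is uniform on $X$, and every other $\mu_v$ is uniform on $C_v$. For each edge $(v,w)$ of $H$, set
\[
g(a,b)=f(v,w)\,\mu_v(a)\,\mu_w(b)\qquad(a\in C_v,\ b\in C_w).
\]
The net outflow of $g$ at $a\in C_v$ is $\mu_v(a)$ times that of $f$ at $v$. So $g$ takes one unit from $s$ and delivers $1/(2\lambda)$ to each vertex of $X$, without using spare edges.

Since $u$ and $r$ are not adjacent, every edge of $H$ has an endpoint $v\notin\{u,r\}$, for which $\|\mu_v\|_2^2=1/(2h)$. The other endpoint $w$ has $\|\mu_w\|_2^2\le1$. Therefore
\[
\En(g)=\sum_{(v,w)\in E(H)}f(v,w)^2\,\|\mu_v\|_2^2\,\|\mu_w\|_2^2\le\frac8{2h}\le\frac8{2\lambda}.
\]
Now follow $g$ in $B$, send $1/(2\lambda)$ across each of the $2\lambda$ edges $(a,a')$ with $a\in X$, and follow the reversed copy of $g$ in $B'$. This is a unit flow from $s$ to $t$ in $G_F$ that avoids $(s,t)$ and has energy at most $(8+1+8)/(2\lambda)$. Lemma~\ref{lem:parallel} completes the proof.
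\end{proof}

\end{document}
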